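# Rare Answers over Log-Concave Nulls: Relative-Error Approximation for Positive Queries with Linear Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

When missing numerical values are modelled as random variables, a query answer comes with a probability. Console, Libkin and Peterfreund showed that, for relational algebra with arithmetic and aggregation, this probability can be approximated within additive error $\varepsilon$ in time polynomial in $1/\varepsilon$. Such a guarantee says little about unlikely answers.

We obtain relative error for positive queries with arbitrary rational arithmetic over aggregates. The aggregates may be counts, sums and averages of values affine in the nulls, and minima and maxima of values each affine in one null. Their inputs must not be filtered by order comparisons on uncertain values. For a fixed query and a fixed $k$, the probability $p$ that more than $k$ answers lie in given intervals has an FPRAS when the nulls are uniform. For normal, exponential and other effectively given log-concave nulls, we reach error $\varepsilon p+\eta$ in time polynomial in $1/\varepsilon$ and $\log(1/\eta)$. If the nulls enter only through a bounded number of such aggregate values, the same accuracy is reached deterministically, with any query of the full algebra on top. We also show that five natural relaxations of these assumptions make relative approximation NP-hard.

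## 1 Introduction

Many queries over incomplete numerical data are asked in order to assess a risk, and then the answers that matter are the unlikely ones. Suppose that an insurer has missing amounts in its table of policies and asks

```
SELECT Region FROM Policy GROUP BY Region
HAVING SUM(Loss2)/SUM(Prem2) > 2 * SUM(Loss1)/SUM(Prem1)
   AND MAX(Loss2) < 1000000
```

The query looks for a region whose loss ratio has doubled although no single loss was large. Whether such a region exists with probability $10^{-4}$ or $10^{-12}$ makes a real difference.

Console, Libkin and Peterfreund [10] gave a framework in which this question has a precise meaning. Marked nulls are independent real random variables. Queries belong to $\mathrm{RA}^*$, a bag algebra with rational functions and grouped sums. The problem $\mathrm{Likelihood}[q,\circ,k]$ asks for the probability that the number of answers lying in given intervals is $\circ\,k$, where $\circ\in\{<,=,>\}$.

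Their main algorithmic result [10, Theorem 17] is a randomized scheme with additive error. It runs on a real RAM, needs only samplers for the nulls, and evaluates the query on $\varepsilon^{-2}$ random valuations. In polynomial time it cannot distinguish an exponentially small probability from zero. They also showed that exact computation is #P-hard for select-project-join queries, and that some $\mathrm{RA}^*$ query has no relative-error scheme unless $\mathrm{RP}=\mathrm{NP}$ [10, Theorem 12, Corollary 14].

Does this obstacle apply to queries like the one above? Earlier relative-error results do not settle the matter. Those for nulls with finite domains [4] and for HAVING queries over probabilistic databases [20] concern discrete uncertainty. Those for continuous variables [1, 6, 9] apply the Karp–Luby method [15] to a union of convex bodies. Our example produces events that are not convex and that involve an unbounded number of nulls.

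We show that it does not apply. Our results assume effectively given log-concave densities, and intervals whose endpoints are affine in the nulls. We approximate the likelihood $p$ within $\varepsilon p+\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$, on an ordinary Turing machine. The additive term is thus exponentially smaller than in [10], and for uniform nulls it disappears.

- **A randomized scheme (Theorem 11).** We achieve this for $\mathrm{Likelihood}[q,>,k]$, with $k$ fixed, for every $q$ in a fragment $\mathrm{RA}^+$. The fragment contains all queries without difference and aggregation. It also allows linear sums and averages, counts, and minima and maxima of stored values, provided no order comparison on uncertain data filters their inputs.
- **A deterministic scheme (Theorem 12).** Suppose the nulls reach a query only through boundedly many linear forms and such extrema. Then no randomness is needed, and the result holds for every $\mathrm{RA}^*$ query, every comparison $\circ$ and every $k$.
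- **Hardness (Theorem 14).** Five of the restrictions in the first result cannot be dropped unless $\mathrm{RP}=\mathrm{NP}$.

The main step is a deterministic algorithm for the probability that a fixed number of linear forms in the nulls satisfy an arbitrary polynomial condition. A special case is the volume of a cube cut by a fixed number of halfspaces. Deterministic schemes were known for knapsack-type constraints [3, 18]. Most recently, Gunluk [13] treated one arbitrary halfspace, or a fixed number of monotone separable convex constraints. For several halfspaces with arbitrary signs, Buchheim [7, Lemma 16] gives an exact algorithm that runs in pseudo-polynomial time. We obtain a fully polynomial scheme with arbitrary signs and without convexity (Corollary 9), which to our knowledge is new.

Sections 2 and 3 fix the setting and the language. Section 4 translates queries into geometric events, and Section 5 approximates their probabilities. Section 6 contains the lower bounds, and Section 7 discusses what remains open. Full proofs are in the appendix.

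## 2 Background

### 2.1 Incomplete Databases and Queries

We use the model of [10], with rational constants. A database $\mathbf D$ consists of finite bags of tuples over $\mathbb Q\cup\{\bot_1,\dots,\bot_n\}$, and a null may occur many times. We assume $n\ge1$. The schema may, but need not, declare some attributes NOT NULL.

The nulls are independent, and $\bot_i$ has density $\rho_i$. A valuation is a point $x\in\mathbb R^n$, and it yields a complete database $\mathbf D(x)$. We write $\mu$ for the product distribution on valuations. In a *uniform interval database*, each null is uniform on an interval with rational endpoints.

The algebra $\mathrm{RA}^*$ has the bag operations $\pi,\times,\cup,\setminus$, and selections that compare two columns by $=$ or $<$. It has two further operations.

- $\mathrm{Apply}_f$ appends to each tuple the value of a quotient $f$ of polynomials with rational coefficients. Tuples on which the denominator vanishes are dropped.
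- $\Sigma_G^j$ groups by the columns $G$ and sums column $j$. An ungrouped sum of the empty bag is $0$.

An *interval tuple* $\bar a$ gives an open, closed or half-open interval for each output column. Throughout, endpoints are $\pm\infty$ or rational affine functions of the nulls; [10] also permits nonlinear endpoints. Let $\#(\bar a,B)$ count, with multiplicity, the tuples of $B$ that lie in these intervals. We study the quantity estimated by the algorithm of [10]:

$$\mathrm{Likelihood}[q,\circ,k](\mathbf D,\bar a)=\mu\{x:\ \#(\bar a(x),q(\mathbf D(x)))\circ k\}.$$

The query is always fixed, and so is $k$ unless we say otherwise. Running time is measured in bit operations.

### 2.2 Distributions and Approximation

Error parameters lie in $(0,1)$ and are rounded down to powers of two when necessary.

**Definition 1.** A class of databases is *effectively log-concave* (E.L.) if every density $\rho_i$ is log-concave and an algorithm computes the following in time polynomial in $|\mathbf D|$, $1/\vartheta$ and $\log(1/\eta)$:

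- a bounded open interval $I_i$ with rational endpoints and probability at least $1-\eta$;
- a step function $\tilde\rho_i$ with rational breakpoints and positive rational values, such that $(1-\vartheta)\rho_i\le\tilde\rho_i\le\rho_i$ everywhere on $I_i$.

This covers any combination of uniform, normal and exponential nulls with rational parameters, the three families that appear in [10]. For a uniform null, take its support and its density. For the other two, truncate at $r=O(\log(2/\eta))$ standard deviations and use $O(r^2/\vartheta)$ equal steps.

**Definition 2.** A *strong scheme* for a quantity $p$ outputs a number $Y$ with $|Y-p|\le\varepsilon p+\eta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. A randomized scheme must do so with probability at least $3/4$.

Every strong scheme is an additive scheme in the sense of [10]. A scheme with error $\varepsilon p$ and no parameter $\eta$ is an FPRAS, or an FPTAS if it is deterministic. We call $Y\ge0$ a *lower $(\varepsilon,\eta)$-estimate* of $p$ if $(1-\varepsilon)p-\eta\le Y\le p$.

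### 2.3 Geometry in Fixed Dimension

Formulas are built from sign conditions on polynomials with rational coefficients, written densely. We use three classical results.

**Proposition 3** ([5, 8, 11]). *If the total number of variables is fixed, the following can be done in polynomial time.*

1. *Eliminate the quantifiers from a first-order formula over the reals.*
2. *Given finitely many polynomials, partition the space into cells on which their signs are constant, and output these signs and a quantifier-free formula for each cell. Each cell meets each line parallel to the last axis in an open interval, a point or the empty set.*
3. *List the faces of an arrangement of rational hyperplanes, with a rational point in each.*

## 3 Query Language: Positive Algebra over Linear Aggregates

We distinguish three nested kinds of columns: *certain*, *simple* and *linear*. They are meant to hold, respectively, constants, values $\alpha+\beta\bot_i$, and affine functions of all the nulls. A column may be of none of these kinds. Kinds are assigned syntactically.

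- A NOT NULL attribute is certain, and any other attribute is simple.
- Operations preserve the kinds of the columns they retain. A column of a union must have the kind in both operands. A difference inherits kinds from its left operand.
- The new column of $\mathrm{Apply}_f$ is linear if $f=(g_0+g_1c_1+\dots+g_rc_r)/g$, where the $c_i$ are linear columns and $g,g_0,\dots,g_r$ are polynomials in certain columns. It is simple if moreover $r=1$ and $c_1$ is simple, and certain if $r=0$.
- The sum of a certain column is certain, and the sum of a linear column is linear.

**Definition 4.** An $\mathrm{RA}^*$ query is *stable* if it uses $<$ only between certain columns and sums only linear columns. With $s$ ranging over stable queries, $\mathrm{RA}^+$ is given by

$$q::=s\mid\pi(q)\mid\sigma_\theta(q)\mid q\times q\mid q\cup q\mid\mathrm{Apply}_f(q)\mid\mathrm{Distinct}(q)\mid\mathrm{All}(q,s).$$

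Here $f$ is arbitrary, and $\theta$ is any Boolean combination of comparisons between any columns. The operation $\mathrm{All}(q,s)$ is specified by column lists $G,G'$, a linear column $i$ of $q$, a simple column $j$ of $s$, and $\omega\in\{<,\le,\ge,>\}$. It keeps the tuples $t$ of $q$ such that $t_i\,\omega\,u_j$ for all $u$ in $s$ with $u_{G'}=t_G$.

Boolean conditions, duplicate elimination and such subqueries are expressible in $\mathrm{RA}^*$ [10, Section 4], so $\mathrm{RA}^+$ is a fragment of it. Stable queries may use difference, equality joins and grouping on uncertain columns freely.

COUNT is the sum of the constant $1$, and AVG is a sum divided by a count. MIN and MAX of a simple column of $s$ have the form $\mathrm{Distinct}(\pi(\mathrm{All}(s,s)))$. Hence an SQL aggregate block is in $\mathrm{RA}^+$ whenever

- the order comparisons in WHERE involve only certain columns,
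- the arguments of SUM and AVG are linear, and
- the arguments of MIN and MAX are simple.

Its SELECT and HAVING clauses may use any rational arithmetic, and its result may be joined and filtered further. The query in the introduction is of this form.

## 4 Query Answering

### 4.1 Basic Events

An answer to an $\mathrm{RA}^+$ query may depend on all the nulls, but only in two ways. A few linear forms must satisfy a polynomial condition, and individual nulls must respect bounds that depend on these forms.

**Definition 5.** A *basic event of width $d$* is given by a rational matrix $A$ with $n$ columns and at most $d$ rows, a quantifier-free formula $\psi$, and any number of *guards*

$$\alpha(Ax)+\beta x_j>0,$$

each with its own rational affine function $\alpha$, rational number $\beta$ and index $j$. The event consists of the points $x$ that satisfy $\psi(Ax)$ and all the guards.

The intersection of basic events of widths $d$ and $d'$ is a basic event of width $d+d'$.

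### 4.2 From Queries to Events

Two different rational functions of continuous nulls almost surely take different values. Stable queries can therefore be evaluated symbolically.

**Lemma 6.** *For every stable query $s$, one can compute in polynomial time a bag $s[\mathbf D]$ of tuples of rational functions such that $s(\mathbf D(x))=s[\mathbf D](x)$ almost surely. Each entry is a quotient of polynomials of bounded degree in a bounded number of affine functions of $x$, with bounds depending only on $s$. Entries of certain, simple and linear columns have the intended forms.*

For the rest of the language, we record when each symbolic tuple is present.

**Lemma 7.** *For every $q\in\mathrm{RA}^+$ and $k\ge0$ there is a constant $d$ with the following property. From $\mathbf D$ and $\bar a$ one can compute, in polynomial time, basic events of width $d$ whose union equals $\{x:\#(\bar a(x),q(\mathbf D(x)))>k\}$ up to measure zero.*

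## 5 Approximation

### 5.1 A Single Basic Event

**Theorem 8.** *Fix $d$. Over E.L. databases, a lower $(\varepsilon,\eta)$-estimate of the probability of a basic event of width $d$ can be computed deterministically, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$. Over uniform interval databases, this probability is either $0$ or at least $2^{-P(\text{input size})}$, for a polynomial $P$ depending only on $d$.*

The algorithm adds the nulls one at a time and maintains the density of the vector of partial sums. This is the recurrence that defines box splines, also used in [7]. As in approximate knapsack counting [12], we round on a geometric scale after each step. The difficulty is that the density is not monotone, and the event may occupy an exponentially thin part of its support.

We use two facts. The support is a polytope with polynomially many facets. Also, the density is almost the same at two points whose distances to every facet are almost the same in ratio. Rounding these distances therefore gives polynomially many cells, on each of which the density is nearly constant. The cells resemble the Macbeath regions used to approximate convex bodies [2].

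For uniform nulls, the second assertion lets us absorb $\eta$ into the relative error, and a lower estimate of $0$ is $0$. In particular:

**Corollary 9.** *For fixed $d$ there is an FPTAS for the volume of $\{x\in[0,1]^n:\psi(Ax)\}$, where $A\in\mathbb Q^{d\times n}$ and the quantifier-free formula $\psi$ are part of the input.*

### 5.2 Unions of Basic Events

To handle a union, we combine the estimator of Karp, Luby and Madras [15] with the reduction from sampling to counting of Jerrum, Valiant and Vazirani [14]. We repeatedly halve a large box of valuations, which defines a binary tree of boxes $Q$ of polynomial depth. A basic event restricted to a box is still basic. Theorem 8 therefore provides, on demand, estimates $M_i(Q)$ of $\mu(E_i\cap Q)$, which we perturb slightly to make them positive.

> **Algorithm 1** UnionApx
>
> **Input:** basic events $E_1,\dots,E_m$ and error parameters $\varepsilon,\eta$.
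>
> Let $M:=\sum_iM_i(\mathrm{root})$. Repeat $\lceil40m/\varepsilon^2\rceil$ times:
>
> 1. Choose $i$ with probability $M_i(\mathrm{root})/M$.
> 2. Descend to a leaf $Q$, choosing each child with probability proportional to its value of $M_i$.
> 3. Record $Z:=M\cdot\max_lM_l(Q)/\sum_lM_l(Q)$.
>
> **Return** the mean of the recorded values.

**Lemma 10.** *Fix $d$. Over E.L. databases, UnionApx is a randomized strong scheme for the probability of a union of basic events of width $d$.*

Together with Lemma 7, this yields our main result.

**Theorem 11.** *Fix $q\in\mathrm{RA}^+$ and $k\ge0$. For interval tuples with affine endpoints, $\mathrm{Likelihood}[q,>,k]$ has a randomized strong scheme over E.L. databases, and an FPRAS over uniform interval databases.*

### 5.3 Deterministic Approximation

Randomness was needed only to handle overlapping events. When the nulls act through few linear forms, we can avoid overlaps, and positivity is no longer needed either.

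Consider a query $q=q_0(V_1,\dots,V_l)$, where $q_0$ is any $\mathrm{RA}^*$ query. Each view $V_i$ is either a stable query whose columns are all linear, or an ungrouped MIN or MAX of a simple column of a stable query. The *rank* of $\mathbf D$ is the dimension spanned by the linear parts of the entries of $V_i[\mathbf D]$, over all views of the first kind.

**Theorem 12.** *Fix such a query $q$, a bound $d$ and $\circ\in\{<,=,>\}$. For affine endpoints and databases of rank at most $d$, $\mathrm{Likelihood}[q,\circ,k]$ has a deterministic strong scheme over E.L. databases, and an FPTAS over uniform interval databases. Here $k$ may be part of the input.*

Taking the base relations as views covers all of $\mathrm{RA}^*$ on databases with boundedly many nulls. If instead each view is an ungrouped aggregate or has only certain columns, the rank is at most $l$, however many nulls there are. The theorem also extends to an unbounded number of groups when nulls do not repeat, as is the case in SQL.

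**Corollary 13.** *Let $q$ be a single-table aggregate block that satisfies the three conditions of Section 3 and groups by certain columns. If no null occurs in two rows and the endpoints of $\bar a$ are constant, the conclusions of Theorem 12 hold without a bound on the rank.*

## 6 Limits of Relative Approximation

Can the assumptions of Theorem 11 be removed? For five of them the answer is negative.

**Theorem 14.** *Unless $\mathrm{RP}=\mathrm{NP}$, each of the following changes to Theorem 11, made on its own, admits a fixed query with neither a strong scheme nor an FPRAS:*

1. *replacing $>$ by $=$ or by $<$, or making $k$ part of the input;*
2. *allowing an order comparison on a simple column below a sum;*
3. *allowing the sum of a quadratic function of a simple column;*
4. *allowing MAX of a linear column;*
5. *allowing nulls that are uniform on a union of two intervals.*

*In cases 1–4 this holds over uniform interval databases.*

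Case 5 shows that efficient samplers, which suffice for additive error, do not suffice for relative error.

## 7 Conclusion

For positive queries over linear aggregates and effectively log-concave nulls, the additive guarantee of [10] can be replaced by a relative one. The remaining additive term is exponentially small, and it vanishes for uniform nulls.

The exponents of our algorithms depend on the query, on $k$ in Theorem 11 and on the rank in Theorem 12, and they are large. Theorem 14 rules out whole extensions of the language but does not classify individual queries. In particular, the opening example of [10] filters a nullable attribute before summing it, and so lies outside $\mathrm{RA}^+$. We leave open a classification of such queries, and whether Theorem 11 can be made deterministic in general.

## A Proofs of Section 4

### A.1 Proof of Lemma 6

Call a quotient as in the statement an *expression*. Its denominator must not vanish identically in $x$. Two expressions are *identical* if they are equal as rational functions of $x$. Degrees are bounded, so this can be tested in polynomial time by expansion. A nonzero polynomial vanishes on a set of measure zero. Hence, almost surely, finitely many given expressions are all defined, and two of them are equal only if they are identical.

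We proceed by induction on $s$.

- Base relations are their own symbolic values, and $\pi,\times,\cup$ act as usual.
- Equality selections, difference and grouping use identity in place of equality.
- An order selection compares certain columns, whose entries are constants.
- For $\mathrm{Apply}_f$, substitute the entries into $f$, and drop the tuple if the denominator becomes identically zero. If the new column has one of the three kinds, then $g,g_0,\dots,g_r$ evaluate to constants, so the new entry has the intended form.
- A summed column contains affine functions. Their sum is stored as a single affine function, which is constant if the column is certain.

Each operation increases the total size polynomially. It increases the degrees and the number of affine functions per entry by at most a constant factor. The number of operations is fixed. ∎

### A.2 Proof of Lemma 7

For each subquery we compute a set $T$ of pairwise non-identical tuples of expressions, respecting the kinds of the columns. For $t\in T$ and $1\le r\le k+1$ we also compute a union $O(t,r)$ of basic events of bounded width. The invariant is that, almost surely:

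- every output tuple is $t(x)$ for some $t\in T$;
- $t(x)$ occurs at least $r$ times exactly when $x\in O(t,r)$.

We put $O(t,0)=\mathbb R^n$, and $O(t,r)=\emptyset$ for $t\notin T$ and $r\ge1$. Below, $O_1$ and $O_2$ refer to the operands.

*Stable queries.* By Lemma 6, each $O(t,r)$ can be taken to be $\mathbb R^n$ or $\emptyset$.

*Selection.* Intersect $O_1(t,r)$ with the condition $\theta(t(x))$. Almost surely, the sign of $P/Q-P'/Q'$ is that of $(PQ'-P'Q)QQ'$. This is a polynomial in boundedly many linear forms, so the condition is a basic event of bounded width.

*Apply.* Extend or drop $t$ as in Lemma 6, and keep its events.

*Product and union.* Take, respectively,

$$O((t,t'),r)=\bigcup_{a,b\le r,\ ab\ge r}O_1(t,a)\cap O_2(t',b),\qquad O(t,r)=\bigcup_{a+b=r}O_1(t,a)\cap O_2(t,b).$$

*Projection.* Let $O(t,r)$ be the union of the sets $\bigcap_iO_1(t^{(i)},r_i)$. The union ranges over distinct tuples $t^{(1)},\dots,t^{(l)}$ whose projections are identical to $t$, and positive integers with $r_1+\dots+r_l=r$. Note that $l\le k+1$.

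*Distinct.* Keep $O_1(t,1)$, and put $O(t,r)=\emptyset$ for $r>1$.

*All.* Find the tuples $u\in s[\mathbf D]$ with $u_{G'}$ identical to $t_G$, and intersect $O_1(t,r)$ with the conditions $t_i\,\omega\,u_j$. If $t_i-u_j$ is constant, the condition is true or false outright. Otherwise it is almost surely equivalent to a strict inequality. This inequality involves the affine function $t_i$ and at most one further null. All these conditions therefore become guards once the linear part of $t_i$ is added as one new row of $A$.

Each step intersects a bounded number of unions. After distributing, widths remain bounded and sizes remain polynomial.

Finally, the endpoints of $\bar a$ are expressions. Select the tuples lying in $\bar a$, project on no columns, and return $O((),k+1)$. ∎

## B Proofs of Section 5

### B.1 Volumes in Fixed Dimension

**Lemma 15.** *Fix $d$. Given an integer $R\ge1$ and a quantifier-free formula defining $S\subseteq[-R,R]^d$, a lower $(\varepsilon,\eta)$-estimate of $\mathrm{vol}(S)$ can be computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

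*Proof.* We use induction on $d$. For $d=0$ the volume is $0$ or $1$.

For $d\ge1$, use Proposition 3(2) to split $S$ into $J$ cells; we may assume $J\ge1$. Put

$$\lambda_{-1}=0,\qquad\lambda_0=\frac{\eta}{2J(2R)^{d-1}},\qquad\lambda_t=\lambda_0(1+\varepsilon/2)^t,$$

and stop at the first $\lambda_T\ge2R$. Then $T$ and the bit sizes of the $\lambda_t$ are polynomial.

For a cell $C$, let $\ell(y)$ be the length of its fibre over $y\in\mathbb R^{d-1}$. The set

$$C_t=\{y:\ell(y)>\lambda_t\}=\{y:\exists u\ (y,u)\in C\wedge(y,u+\lambda_t)\in C\}$$

has a quantifier-free description computable in polynomial time. The sum $\sum_{t=0}^T(\lambda_t-\lambda_{t-1})\mathbf 1_{C_t}(y)$ is the largest $\lambda_t$ below $\ell(y)$, or $0$ if there is none. It therefore lies between $(1-\varepsilon/2)\ell(y)-\lambda_0$ and $\ell(y)$. Integrating over $[-R,R]^{d-1}$ shows that

$$\sum_C\sum_t(\lambda_t-\lambda_{t-1})\,\mathrm{vol}(C_t)$$

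is a lower $(\varepsilon/2,\eta/2)$-estimate of $\mathrm{vol}(S)$. Replace each $\mathrm{vol}(C_t)$ by a lower $(\varepsilon/2,\eta/(2J\lambda_T))$-estimate, obtained by induction. The result is as required, and the recursion has constant depth. ∎

### B.2 Proof of Theorem 8

**Step 1: normal form.** Apply Definition 1 with $\vartheta=\varepsilon/(4n)$ and tail probability $\eta/(2n)$. Add guards stating $x_i\in I_i$. This lowers the probability by at most $\eta/2$.

Since $\tilde\rho_i\le\rho_i\le2\tilde\rho_i$ on $I_i$, we can compute a polynomially bounded integer $\Lambda\ge0$ with $\sup_{I_i}\rho_i\le e^\Lambda\inf_{I_i}\rho_i$ for all $i$. For $t,t'\in I_i$ and $0\le\gamma<1$, log-concavity gives

$$\rho_i((1-\gamma)t+\gamma t')\ge\rho_i(t)^{1-\gamma}\rho_i(t')^\gamma\ge e^{-\Lambda\gamma}\rho_i(t)\ge(1-\gamma)^\Lambda\rho_i(t).\tag{1}$$

Put $N=n(\Lambda+1)$.

Replace $A$ by the nonzero rows of its reduced row echelon form, or by $(1,0,\dots,0)$ if $A=0$. Rewrite $\psi$ and the guards accordingly, and let $d$ now denote the number of rows. After renumbering the nulls, the columns $a_1,\dots,a_n$ of $A$ begin with the standard basis of $\mathbb R^d$. In particular $y=Ax$ has a density.

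Each guard is either a condition $\alpha(y)>0$, or a lower or upper bound on some $x_j$ that is affine in $y$. Choose a box $(-R,R)^d$ containing $A(\prod_iI_i)$. Cut it by the zero sets of all non-constant functions among these $\alpha$ and the differences of two bounds on the same variable. This leaves polynomially many open polytopes $\Theta$, and the cuts have probability zero.

On each $\Theta$, every $x_j$ has one largest lower bound $L_j$ and one smallest upper bound $U_j$. The signs of $U_j-L_j$ and of each $\alpha$ are constant there. Discard $\Theta$ unless they are all positive. Up to measure zero, the event is now a disjoint union of polynomially many sets $\{x\in K:\psi(Ax)\}$, where

$$K=\{x:\ Ax\in\Theta,\ \ L_j(Ax)<x_j<U_j(Ax)\text{ for all }j\}.$$

For $y\in\Theta$, the interval $(L_j(y),U_j(y))$ is nonempty and contained in $I_j$.

It suffices to find a lower $(\varepsilon,\eta')$-estimate for each such set, where $\eta'$ is $\eta/2$ divided by their number. By linear programming, we either find that $K$ is empty or find a rational point $x^*\in K$ of polynomial size.

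**Step 2: partial sums.** We now treat $y$ as a free parameter, and impose $y=Ax$ only at the end. For $d\le j\le n$ define

$$K_j=\{(y,x_1,\dots,x_j):\ y\in\Theta,\ \ L_i(y)<x_i<U_i(y)\text{ for }i\le j\},$$

$$\Pi_j(y,x_1,\dots,x_j)=\Big(y,\sum_{i\le j}x_ia_i\Big),\qquad P_j=\Pi_j(K_j)\subseteq\mathbb R^{2d}.$$

Both $K_j$ and $P_j$ are convex. Put $w_j=(Ax^*,x_1^*,\dots,x_j^*)\in K_j$ and $c_j=\Pi_j(w_j)$.

The *fibre* over $z$ is $K_j\cap\Pi_j^{-1}(z)$. Its points are determined by their coordinates $x_{d+1},\dots,x_j$. The *weight* of a subset of a fibre is the integral of $\prod_{i\le j}\rho_i(x_i)$ with respect to these coordinates. For $j=d$, a nonempty fibre is a single point, and its weight is the value of this product.

Let $f_j(z)$ be the weight of the fibre over $z$. By Tonelli's theorem, for $j>d$, all $y\in\Theta$ and all $v\in\mathbb R^d$,

$$f_j(y,v)=\int_{L_j(y)}^{U_j(y)}f_{j-1}(y,v-ta_j)\,\rho_j(t)\,dt.\tag{2}$$

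The map $x\mapsto(Ax,x_{d+1},\dots,x_n)$ has determinant one, and $x\in K$ exactly when $(Ax,x)\in K_n$. Thus, for every measurable $S\subseteq\mathbb R^d$,

$$\mu\{x\in K:Ax\in S\}=\int_Sf_n(y,y)\,dy.\tag{3}$$

**Claim 1.** *Let $B$ be the fibre over $z$, let $u\in K_j$, and let $0\le\gamma<1$. Then $(1-\gamma)B+\gamma u$ lies in the fibre over $(1-\gamma)z+\gamma\Pi_j(u)$, and its weight is at least $(1-\gamma)^Nf_j(z)$.*

*Proof.* The inclusion holds because $K_j$ is convex and $\Pi_j$ is linear. The map scales the measure on fibres by $(1-\gamma)^{j-d}$. By (1), it multiplies the integrand by at least $(1-\gamma)^{j\Lambda}$. ∎

**Claim 2.** *One can compute in polynomial time a list $H_j$ of non-constant rational affine functions such that $P_j=\{z:h(z)>0\text{ for all }h\in H_j\}$ and $h(c_j)=1$ for all $h\in H_j$.*

*Proof.* For $y\in\Theta$, the set $\{v:(y,v)\in P_j\}$ is the image of an open box under a surjective linear map. It is therefore the interior of the full-dimensional zonotope $\sum_{i\le j}[L_i(y),U_i(y)]\,a_i$.

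The face of this zonotope with outer normal $\nu$ is a translate of the sum of the segments orthogonal to $\nu$. So every facet normal is orthogonal to $d-1$ linearly independent vectors among $a_1,\dots,a_j$. For each such set of vectors take two opposite rational normals $\nu$; for $d=1$ take $\nu=\pm1$. This gives $O(n^{d-1})$ vectors, which do not depend on $y$. The interior of the zonotope is defined by the inequalities

$$\langle\nu,v\rangle<\sum_{i\le j:\ \langle\nu,a_i\rangle\ge0}\langle\nu,a_i\rangle U_i(y)+\sum_{i\le j:\ \langle\nu,a_i\rangle<0}\langle\nu,a_i\rangle L_i(y).$$

They are affine in $(y,v)$. Add the inequalities of $\Theta$. Since $c_j\in P_j$, each function can be scaled to take the value $1$ at $c_j$. ∎

Define the *depth* $\mathrm{dep}_j(z)=\min_{h\in H_j}h(z)$. By Claim 2, for $0<\tau<1$,

$$\mathrm{dep}_j(z)>\tau\iff z\in(1-\tau)P_j+\tau c_j.\tag{4}$$

**Step 3: cells.** Put

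$$\delta=\frac{\varepsilon}{12nN},\qquad\tau_n=\frac{\eta'}{2N},\qquad\tau_{j-1}=\delta\tau_j.$$

All these numbers have polynomial bit size. Call $z$ *deep at level $j$* if $\mathrm{dep}_j(z)>\tau_j$. Partition the deep points into *cells*, namely the nonempty sets of the form

$$\{z:\ \tau_j(1+\delta)^{e_h}<h(z)\le\tau_j(1+\delta)^{e_h+1}\text{ for all }h\in H_j\},\qquad e_h\in\{0,1,2,\dots\}.$$

On $P_j$, every $h$ is bounded by a computable number of polynomial bit size. So only polynomially many exponents occur. Each cell is convex, and it is a union of faces of the arrangement of the polynomially many hyperplanes $h=\tau_j(1+\delta)^e$ in $\mathbb R^{2d}$. By Proposition 3(3), we can list the cells $C$, with a rational point $z_C$ in each, in polynomial time.

**Claim 3.** *If $z$ and $z'$ lie in the same cell of level $j$, then $f_j(z')\ge(1-\delta)^Nf_j(z)$.*

*Proof.* For every $h\in H_j$ we have $h(z')>h(z)/(1+\delta)\ge(1-\delta)h(z)$. Hence $z''=(z'-(1-\delta)z)/\delta$ satisfies $h(z'')>0$ for all $h$. So $z''=\Pi_j(u)$ for some $u\in K_j$. Apply Claim 1 with $\gamma=\delta$. ∎

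The next claim allows us to ignore points that are not deep.

**Claim 4.** *Let $j>d$, and let $z=(y,v)$ be deep at level $j$. The values of $t$ for which $(y,v-ta_j)$ is deep at level $j-1$ contribute at least $(1-\delta)^Nf_j(z)$ to the integral (2).*

*Proof.* By (4), the fibre $B$ over $z$ contains a point $u=(1-\tau_j)u'+\tau_jw_j$ with $u'\in K_j$. By Claim 1, $B'=(1-\delta)B+\delta u$ is a subset of $B$ of weight at least $(1-\delta)^Nf_j(z)$.

Since $K_j$ is convex and $\delta\tau_j=\tau_{j-1}$, we have $B'\subseteq(1-\tau_{j-1})K_j+\tau_{j-1}w_j$. Take a point of $B'$ with last coordinate $t$. Deleting that coordinate and applying $\Pi_{j-1}$ gives

$$(y,v-ta_j)\in(1-\tau_{j-1})P_{j-1}+\tau_{j-1}c_{j-1}.$$

By (4), this point is deep at level $j-1$. ∎

**Step 4: the dynamic program.** We define functions $g_j$ that are constant on each cell of level $j$ and zero elsewhere. For a cell $C$ with $z_C=(y,v)$, put $g_j(C)=(1-\delta)^N\hat f_j(C)$, where

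$$\hat f_d(C)=\prod_{i\le d}\tilde\rho_i(v_i),\qquad\hat f_j(C)=\int_{L_j(y)}^{U_j(y)}g_{j-1}(y,v-ta_j)\,\tilde\rho_j(t)\,dt\quad(j>d).$$

These values can be computed exactly in polynomial time. For each cell $C'$ of level $j-1$, the set of $t$ with $(y,v-ta_j)\in C'$ is an interval whose finite endpoints are rational. So $g_j(C)$ is a linear combination of the values $g_{j-1}(C')$, with coefficients of polynomial size that do not depend on $g_{j-1}$. The product of the denominators of all coefficients and all initial values is a common denominator for the whole computation, and it has polynomial size. Magnitudes grow by at most a factor $2^{\mathrm{poly}}$ per level.

**Claim 5.** *Let $\kappa=(1-\vartheta)(1-\delta)^{3N}$. Then $0\le g_j\le f_j$ everywhere, and $g_j\ge\kappa^jf_j$ at points that are deep at level $j$.*

*Proof.* For $j=d$ we have $(1-\vartheta)^df_d(z_C)\le\hat f_d(C)\le f_d(z_C)$. For $j>d$, the induction hypothesis, (2) and Claim 4 give

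$$(1-\vartheta)\,\kappa^{j-1}(1-\delta)^Nf_j(z_C)\le\hat f_j(C)\le f_j(z_C).$$

Let $z\in C$. Claim 3 gives $g_j(z)\le(1-\delta)^Nf_j(z_C)\le f_j(z)$. It also gives $f_j(z_C)\ge(1-\delta)^Nf_j(z)$. Combining this with the lower bound on $\hat f_j(C)$ yields $g_j(z)\ge\kappa^jf_j(z)$ in both cases. ∎

**Step 5: integration.** We have $\kappa^n\ge1-n\vartheta-3nN\delta=1-\varepsilon/2$.

If $x\in(1-\tau_n)K+\tau_nx^*$, then $(Ax,Ax)$ is deep at level $n$, by (4). By (1), this subset of $K$ has probability at least $(1-\tau_n)^N\mu(K)$. So points that are not deep contribute at most $N\tau_n=\eta'/2$ to (3). By Claim 5,

$$\int_{\{y:\,\psi(y)\}}g_n(y,y)\,dy=\sum_Cg_n(C)\,\mathrm{vol}\{y:\psi(y)\wedge(y,y)\in C\}$$

is a lower $(\varepsilon/2,\eta'/2)$-estimate of $\mu\{x\in K:\psi(Ax)\}$. Estimate each volume by Lemma 15, with parameters $\varepsilon/2$ and $\eta'/(2+2\sum_Cg_n(C))$. The result is a lower $(\varepsilon,\eta')$-estimate. This proves the first assertion.

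**Step 6: uniform nulls.** Here we take $I_i$ to be the interior of the support, and $\Lambda=0$. Steps 1 and 2 then lose no probability and do not depend on $\varepsilon$ or $\eta$.

Suppose the event has positive probability. By (3), for some $K$ the semialgebraic set $\{y:\psi(y),\ \mathrm{dep}_n(y,y)>0\}$ has positive volume, and hence an interior point. Consider the numbers $r\in(0,1)$ for which

$$\{y:\psi(y),\ \mathrm{dep}_n(y,y)>r\}$$

contains an axis-parallel cube of side $r$. They form a nonempty, downward closed set, defined by a formula with $2d+1$ variables. By Proposition 3(1), its supremum is $1$ or a positive root of a nonzero integer polynomial of polynomial size. By Cauchy's bound on roots, the set contains some $r\ge2^{-\mathrm{poly}}$.

On the corresponding cube, (4) and Claim 1, applied to the fibre over $c_n$ with $\gamma=1-r$, give $f_n(y,y)\ge r^Nf_n(c_n)$.

The point $w_n$ and the strict inequalities defining $K_n$ have polynomial size. So $K_n$ contains a ball of radius $2^{-\mathrm{poly}}$ around $w_n$. The fibre over $c_n$ therefore has measure at least $2^{-\mathrm{poly}}$, and the integrand on it is a constant that is at least $2^{-\mathrm{poly}}$. By (3), the event has probability at least $r^{d+N}f_n(c_n)\ge2^{-\mathrm{poly}}$. ∎

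### B.3 Proof of Lemma 10

Let $p=\mu(\bigcup_iE_i)$; we may assume $m\ge1$. Let $\Gamma\ge1$ bound, for every $i$, the number of guards of $E_i$ plus the sum of the degrees of the polynomials in its formula.

*The tree.* Choose intervals $I_j$ of probability at least $1-\eta/(8n)$, using $\vartheta=1/2$. Partition each $I_j$ into $2^b$ intervals of equal length, each of probability at most $\beta=\eta/(8mn\Gamma)$. Since $\rho_j\le2\tilde\rho_j$, a polynomially large $b$ suffices. The products of these intervals are the leaves of a binary tree of depth $\Delta=nb$. Its root is $\prod_jI_j$, and each level halves one coordinate.

Let $\lambda(Q)$ be the number of leaves contained in $Q$, and put

$$\xi=\frac{\eta}{4\cdot2^\Delta},\qquad W_i(Q)=\mu(E_i\cap Q)+\xi\lambda(Q),\qquad U=\sum_{\text{leaves }Q}\max_iW_i(Q).$$

**Claim 6.** $|U-p|\le\eta/4$.

*Proof.* Clearly $U\le p+\xi2^\Delta=p+\eta/4$.

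For the other direction, fix a leaf $Q$ and let $p_{i,Q}=\mu(E_i\mid Q)$. Then

$$\mu\Big(\bigcup_iE_i\ \Big|\ Q\Big)-\max_ip_{i,Q}\le\sum_i\min(p_{i,Q},1-p_{i,Q})\le\sum_i2p_{i,Q}(1-p_{i,Q}).$$

Indeed, if every $p_{i,Q}\le1/2$, the first inequality follows from the union bound. If some $p_{i,Q}>1/2$, the left side is at most $1-p_{i,Q}$.

We bound the right side by counting sign changes along axis-parallel lines (compare [17]). Draw $x$ from $\mu$. Obtain $x'$ by independently redrawing each $x_j$ from $\rho_j$ conditioned on its grid interval, leaving it unchanged if $x_j\notin I_j$. Then $\sum_Q2\mu(Q)p_{i,Q}(1-p_{i,Q})$ is at most the probability that exactly one of $x,x'$ lies in $E_i$.

Pass from $x$ to $x'$ one coordinate at a time. At step $j$, the other coordinates are independent of $(x_j,x'_j)$ and determine a line. The polynomials and guards of $E_i$ that do not vanish identically on this line have at most $\Gamma$ roots on it. Membership can change only if the grid interval of $x_j$ contains such a root, which has probability at most $\Gamma\beta$.

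Summing over $i$ and $j$, and allowing for the mass outside the root box, gives $U\ge p-mn\Gamma\beta-\eta/8=p-\eta/4$. ∎

*The estimates.* Put $\zeta=\varepsilon/(8(\Delta+3))$. Up to measure zero, $E_i\cap Q$ is a basic event of width $d$. Define $M_i(Q)$ as $\xi\lambda(Q)$ plus the lower $(\zeta,\zeta\xi)$-estimate of $\mu(E_i\cap Q)$ given by Theorem 8. It is computable in polynomial time, since $\log(1/\xi)$ is polynomial. Moreover

$$0<(1-\zeta)W_i(Q)\le M_i(Q)\le W_i(Q).$$

*The estimator.* Suppose first that Algorithm 1 used $W_i$ in place of $M_i$. As $W_i$ is additive over children, a trial would produce the pair $(i,Q)$ with probability $W_i(Q)/\sum_lW_l(\mathrm{root})$. The expectation of $Z$ would be exactly $U$.

Using $M_i$ affects $\Delta+1$ choice probabilities and the two factors of $Z$. Each changes by a factor between $1-\zeta$ and $(1-\zeta)^{-1}$. Hence $|\mathbb EZ-U|\le\varepsilon U/4$.

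Since $M/m\le Z\le M$, we have $\mathrm{Var}\,Z\le M\,\mathbb EZ\le m(\mathbb EZ)^2$. By Chebyshev's inequality, the mean $Y$ of the trials is within $(\varepsilon/2)\mathbb EZ$ of $\mathbb EZ$ with probability at least $0.9$. In that case $|Y-U|\le\varepsilon U$, and Claim 6 gives $|Y-p|\le\varepsilon p+\eta$.

The polynomially many random choices have rational probabilities. They can be simulated with fair coins in polynomial time, with total variation error at most $0.1$ overall. ∎

### B.4 Proof of Theorem 11

Lemmas 7 and 10 give the strong scheme.

Over uniform interval databases, Theorem 8 provides $p_0=2^{-\mathrm{poly}}$ such that each event of Lemma 7 has probability $0$ or at least $p_0$. The same then holds for their union. Run the strong scheme with parameters $\varepsilon/4$ and $\varepsilon p_0/4$, and replace any output below $p_0/2$ by $0$.

Suppose the scheme succeeds. If $p=0$, the result is $0$. If $p\ge p_0$, the output is within $\varepsilon p/2$ of $p$, and it is not replaced. ∎

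### B.5 Proof of Theorem 12

Evaluate the stable views, and the inputs of the MIN and MAX views, by Lemma 6. For each MIN or MAX view with nonempty input, choose which of its distinct symbolic entries is the extremum. There are polynomially many joint choices.

The event that a choice is correct is described by strict comparisons between the chosen entries and the other entries, which are simple. These events partition $\mathbb R^n$ up to measure zero. It suffices to treat one choice and add up the estimates, dividing $\eta$ by the number of choices.

Take the linear parts of the entries of the stable views, the chosen entries and the endpoints of $\bar a$, together with the form $x_1$. Let the rows of $A$ be a basis of their span. The number of rows is bounded, $y=Ax$ has a density, and the comparisons above are guards. When the choice is correct, the views almost surely form a database whose entries are fixed affine functions of $y$.

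For each subquery of $q_0$ we compute a list of pairs $(\varphi,B)$ with the following properties.

- The quantifier-free formulas $\varphi$ partition the space of $y$ up to measure zero.
- Each $B$ is a bag of tuples of rational functions of $y$.
- For almost every $y$ satisfying $\varphi$, the subquery returns $B(y)$ on that database.

This is a version of the conditional worlds of [10, Section 7]. It has polynomial size here because the dimension is fixed.

For a view, one pair suffices. For a binary operation, take all pairwise conjunctions of the formulas. Within one part, every operation except an order selection is performed symbolically, as in Lemma 6. Sums may now involve arbitrary rational functions. In a fixed number of variables, a sum of polynomially many rational functions of polynomial size again has polynomial size, and identity can be tested by expansion.

For a selection comparing columns $i$ and $j$ by $<$, take the numerators and denominators of $t_i-t_j$ for all $t\in B$. Refine $\varphi$ by the cells that Proposition 3(2) gives for these polynomials. On each new part, the surviving tuples are fixed almost everywhere. Each of the constantly many operations thus takes polynomial time.

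Finally, refine in the same way by the comparisons with the endpoints of $\bar a$. On each part, the number of answers in $\bar a$ is now almost everywhere a known integer. Let $\psi$ be the disjunction of the parts where this integer is $\circ\,k$. Together with the guards, $\psi$ defines a basic event of bounded width, and Theorem 8 gives the deterministic strong scheme.

For uniform nulls, let $p_0=2^{-\mathrm{poly}}$ be the bound from Theorem 8 for these events. Using the parameters $\varepsilon/2$ and $\varepsilon p_0/2$ for each of them gives an FPTAS. ∎

### B.6 Proof of Corollary 13

Almost surely the groups are fixed; let there be $m$ of them. Let $p_g$ be the probability that group $g$ contributes an answer in $\bar a$, and let $r_g=1-p_g$. On the rows of a single group, the aggregates are ungrouped and the grouping key is certain, so the rank is bounded. The proof of Theorem 12 therefore gives lower $(\varepsilon/m,\eta')$-estimates $\tilde p_g$ and $\tilde r_g$ of both numbers, where $\eta'=\eta/(4m)$.

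Different groups involve different nulls and are independent. The likelihood is thus

$$\Phi(p,r)=\sum_{T\subseteq\{1,\dots,m\},\ |T|\circ k}\ \prod_{g\in T}p_g\prod_{g\notin T}r_g.$$

We compute $\Phi(\tilde p,\tilde r)$ from the coefficients of $\prod_g(\tilde r_g+\tilde p_gX)$. The polynomial $\Phi$ is homogeneous of degree $m$ with nonnegative coefficients. Hence

$$\Phi(\tilde p,\tilde r)\le\Phi(p,r)\qquad\text{and}\qquad\Phi(\tilde p+\eta',\tilde r+\eta')\ge(1-\varepsilon)\Phi(p,r).$$

Since $\tilde p_g+\tilde r_g\le1$, adding $\eta'$ to every argument increases $\Phi$ by at most $(1+2\eta')^m-1\le\eta$. For uniform nulls, the same argument applies with $\eta'=0$. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 14

In each case we reduce from an NP-complete problem. Negative instances have likelihood $0$, and positive instances have likelihood at least $2^{-\mathrm{poly}}$. An FPRAS or a strong scheme would separate the two. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{RP}=\mathrm{NP}$ [16].

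*Case 1.* We use the encoding of literals from [10]. Given a 3-CNF formula with $n$ variables and $m$ clauses, let the nulls be uniform on $(0,2)$. Encode a positive literal as $(1,\bot_i)$ and a negative one as $(\bot_i,1)$. A literal counts as true when its first entry is smaller than its second. Store each clause as a row of three such pairs.

Let $q_1$ select the rows containing a true literal, let $q_2$ select the other rows, and project both on no columns. Both queries are in $\mathrm{RA}^+$. Each of $\mathrm{Likelihood}[q_2,=,0]$, $\mathrm{Likelihood}[q_2,<,1]$ and $\mathrm{Likelihood}[q_1,>,m-1]$ equals the number of satisfying assignments divided by $2^n$.

For the remaining cases, take a Subset Sum instance with positive integers $w_1,\dots,w_r$, where $r\ge2$, and target $T$. Put $W=\sum_iw_i$. Each query returns one tuple, and we use the comparison $>$ with $k=0$.

In cases 2–4, let $x_1,\dots,x_r$ be nulls uniform on $(0,1)$, and put $m_i=\min(x_i,1-x_i)$. Note that $x_i(1-x_i)\ge m_i/2$. If

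$$\sum_im_i<\frac1{2W}\qquad\text{and}\qquad\Big|\sum_iw_ix_i-T\Big|<\frac12,\tag{5}$$

then rounding the $x_i$ gives an integer sum at distance less than $1$ from $T$, and hence a solution.

*Case 2.* Store the rows $(w_i,x_i,1/2)$. Select those with $1/2<x_i$, sum the first column, and ask for the interval $[T,T]$. The likelihood is the number of solutions divided by $2^r$.

*Case 3.* Store the rows $(w_i,x_i)$, and return $\sum_ix_i(1-x_i)$ and $\sum_iw_ix_i$. Ask that the first be below $1/(4W)$ and that the second lie in $(T-\frac12,T+\frac12)$. This implies (5). We prove the converse together with that of case 4.

*Case 4.* We adapt a construction of Matsui [19]. Add nulls $z_{ij}$, for $i<j$, uniform on $(0,1)$. Put

$$X=\sum_i9^ix_i,\qquad Y=\sum_i81^ix_i+2\sum_{i<j}9^{i+j}z_{ij}.$$

These, like $\sum_iw_ix_i$, are linear sums over tables with a certain column of coefficients. A further table holds the rows $(x_i,x_j,z_{ij})$. The query returns the three values in the following conditions, which the interval tuple imposes:

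$$Y-X^2<\frac1{8W},\qquad\max_{i<j}(x_i+x_j-z_{ij})<1,\qquad\sum_iw_ix_i\in\Big(T-\frac12,\,T+\frac12\Big).$$

The second condition gives $z_{ij}>\max(0,x_i+x_j-1)$. Therefore

$$x_ix_j-z_{ij}\le\min\big(x_ix_j,\ (1-x_i)(1-x_j)\big)\le m_j.$$

Since $\sum_{i<j}9^i\le9^j/8$ for each $j$, we obtain

$$Y-X^2=\sum_j81^jx_j(1-x_j)-2\sum_{i<j}9^{i+j}(x_ix_j-z_{ij})\ge\sum_j81^jm_j\Big(\frac12-\frac14\Big)\ge\frac14\sum_jm_j.$$

So the three conditions imply (5).

Conversely, in cases 3 and 4, start from a solution $x\in\{0,1\}^r$, with $z_{ij}=x_ix_j$ in case 4. At this point the quadratic expression is $0$, the weighted sum is $T$, and the maximum is at most $1$. Move the point a fraction $t$ of the way to $(\frac12,\dots,\frac12)$, and take the cube of side $t/4$ centred there.

This cube lies inside the open unit cube, and the maximum is below $1$ throughout it. The other two expressions have Lipschitz constants $2^{\mathrm{poly}}$ on the unit cube. For a suitable $t=2^{-\mathrm{poly}}$, the whole small cube therefore lies in the event. The likelihood is then at least $2^{-\mathrm{poly}}$.

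*Case 5.* Let $\bot_i$ be uniform on $(0,\frac1{2r})\cup(w_i,w_i+\frac1{2r})$. The sum of the nulls is a uniformly random subset sum plus a number in $(0,\frac12)$. The probability that it lies in $(T,T+\frac12)$ is the number of solutions divided by $2^r$. ∎
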